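# Fixed versus fluctuating connectivity for spin glasses on Bethe lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Ising spin glasses in zero field on random lattices with fixed connectivity $z$ and with Poissonian connectivity of mean $z$. The couplings are $J/\sqrt z$, where $J$ is any symmetric variable of unit variance. For every $T_0<1$ and all sufficiently large $z$, we prove that the fixed connectivity lattice has the lower free energy throughout $0\le T\le T_0$, and that the difference is of exact order $1/z$. The proof rests on an exact expansion, with positive coefficients, for the redistribution of bonds between two sites. For Poissonian lattices with site weights, the same expansion shows that making the weights more unequal never lowers the free energy, at any size, connectivity and temperature. To reach zero temperature we prove that the residual entropy is $O(z^{-1}\ln^3z)$. For $\pm1$ couplings we deduce that the oscillation of the ground state energy between even and odd $z$ is $O(z^{-9/8}\ln^3z)$, so it is absent at first order in $1/z$.

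## 1. Introduction

Diluted spin glasses are usually defined on one of two random lattices. In the first every site has $z$ neighbours, and in the second the number of neighbours is Poissonian with mean $z$. Both models approach the Sherrington–Kirkpatrick (SK) model as $z\to\infty$, so only the corrections to that limit distinguish them.

Continuing the work of Goldschmidt and De Dominicis [1], Parisi and Tria [2] computed the $1/z$ correction on both lattices with the replica method. They split its coefficient as
$$f_1=A\,f_1^{neigh}+K\,f_1^J,$$
where $K$ is the kurtosis of the couplings, $A=1$ for fixed connectivity and $A=0$ for fluctuating connectivity. Their concern was the spurious low temperature divergence of the second term, studied further by Boschi and Parisi [3]. The first term raises another question. With the same couplings and the same mean number of bonds, which lattice has the lower free energy, and does the answer persist at $T=0$?

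The simplest argument gives the wrong answer. Take couplings $\pm1/\sqrt z$ and freeze the neighbours of a spin. The mean energy that the spin gains by following its field is
$$\sqrt{\tfrac2\pi}\Big(1-\frac{(-1)^z}{4z}+\dots\Big)\quad\text{(fixed)},\qquad \sqrt{\tfrac2\pi}\Big(1-\frac1{8z}+\dots\Big)\quad\text{(fluctuating)}.$$
This favours fixed connectivity for odd $z$ and fluctuating connectivity for even $z$. The alternation comes from spins in zero local field, the *spins fous* of a footnote in [2]. Boettcher's numerical ground state energies [4] do split into an even and an odd branch, but both lie below the Poissonian values.

The rigorous results that we know of do not reach the scale $1/z$ at zero temperature. Guerra and Toninelli [5] proved convergence to the SK model for fluctuating connectivity. Dembo, Montanari and Sen [6] showed that extremal cuts on the two lattices agree up to an error that vanishes as $z\to\infty$ in our units. Jagannath and Sen [7] separated the two lattices for unbalanced cuts, where the difference already appears at the SK scale. Salez [8] proved concavity under mixing of connectivity distributions, which does not order distributions with the same mean. More recently, the Mézard–Parisi formula has been proved for Poissonian lattices [9], and a rate $z^{-1/5}$ of convergence to the SK free energy has been obtained on transitive graphs at fixed temperature [10]. For Gaussian couplings the mean of $\ln Z$ is concave in the variances (see [11, Lemma 1.1]), which gives the fully connected Gaussian analogue of our Theorem 2.

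Here we prove that, for large $z$ of either parity, fixed connectivity gives the lower free energy in the spin glass phase, including at $T=0$. We do not use replicas or an Ansatz for the diluted model. The sign comes from writing the effective coupling between two sites as the difference of two values of a single function. This step is in the spirit of Ginibre's duplicated variables and of reflection positivity [12]. The spins in small fields are controlled by revealing a random fraction of the spins, an idea taken from Montanari [13]. It gives a rigorous form to the argument of Thouless, Anderson and Palmer [14] that such spins must be rare because they interact.

Section 2 defines the models and states the results. In Section 3 we sum over the signs of the couplings at two sites and interpolate between the lattices. Section 4 treats low temperatures, and Section 5 shows that the first coefficient is strictly positive. After the conclusions, an appendix supplies a lower bound on the overlap.

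## 2. The comparison between the two lattices.

### 2.1 Random lattices with fixed and with fluctuating connectivity

Let $N$ be even. Given connectivities $d_1,\dots,d_N$, attach $d_i$ half-bonds to site $i$ and pair the half-bonds uniformly at random. If their number is odd, one is left unpaired. Loops and multiple bonds are allowed. The Hamiltonian is
$$H(\sigma)=-\frac1{\sqrt z}\sum_{e=\{i,j\}}J_e\,\sigma_i\sigma_j,\qquad \sigma_i=\pm1,$$
where the $J_e$ are independent copies of a symmetric variable $J$ with $\mathbb EJ^2=1$. We write
$$\beta=1/T,\qquad \mathcal F=T\ln\sum_\sigma e^{-\beta H(\sigma)},\qquad f=-\mathbb E\mathcal F/N,\qquad s=-\partial f/\partial T .$$
At $T=0$ these quantities are defined by continuity at fixed $N$. The SK critical temperature is $1$ in these units.

The choice $d_i=z$ defines $f_z^{\rm fix}$. Independent Poissonian $d_i$ of mean $z$ define $f_z^{\rm fl}$. As is well known, the latter has the same thermodynamic limit as the model in which bonds are present independently with probability $z/N$. We study
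$$\Delta_z(T)=f_z^{\rm fl}(T)-f_z^{\rm fix}(T).$$

The symbol $o(1)$ denotes a term that vanishes as $N\to\infty$ with the other parameters fixed. Theorems 1, 3 and 4 hold up to such a term, which we omit. The constants $C,c>0$ may depend on the law of $J$ and on the auxiliary parameters $\varepsilon,m,T_0$. They never depend on the size, the connectivity or the temperature.

### 2.2 The results

**Theorem 1.** *(a) For every $\varepsilon>0$ there is $C$ such that, for all $z\ge2$ and $T\ge0$,*
$$-Cz^{-3/2+\varepsilon}\le\Delta_z(T)\le\frac1{2z}+Cz^{-3/2+\varepsilon}.$$
*(b) For every $T_0<1$ there are $c>0$ and $z_0$ such that*
$$\Delta_z(T)\ge \frac cz\qquad\text{for all } z\ge z_0,\quad 0\le T\le T_0 .$$

For $J=\pm1$ and large $z$, the minimal number of unsatisfied bonds per site is therefore smaller at fixed connectivity, by an amount of exact order $z^{-1/2}$.

For fluctuations stronger than Poissonian there is an exact inequality. Given weights $w_i\ge0$, put independent Poissonian numbers of bonds, of mean $zw_iw_j/N$, between the pairs $i<j$. Call the resulting free energy $f(w)$.

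**Theorem 2.** *For every $N$, $z>0$ and $T\ge0$, if $w'$ majorizes $w$ then $f(w')\ge f(w)$. In particular, equal weights minimize $f$ at fixed $\sum_iw_i$.*

The last two results concern low temperatures.

**Theorem 3.** *On both lattices, for $z\ge4$ and $z^{-1/2}\le T\le1/2$,*
$$s(T)\le CT^2\ln^3(1/T).$$
*In particular $s(0)\le Cz^{-1}\ln^3z$.*

**Theorem 4.** *For $J=\pm1$, all $z\ge2$ and all $T\ge0$,*
$$|f^{\rm fix}_{z+1}(T)-f^{\rm fix}_z(T)|\le Cz^{-9/8}\ln^3z .$$

### 2.3 Four elementary facts

**(F1)** Add a coupling $\pm a$, with an independent fair sign, between two spins whose correlation before the addition is $\omega$. Put $\theta=\tanh\beta a$. Averaged over the sign, the increment of $\mathcal F$ and the contribution of the new bond to $-\langle H\rangle$ are respectively
$$\frac T2\ln\big[1+(1-\omega^2)\sinh^2\beta a\big]\qquad\text{and}\qquad \frac{a\theta(1-\omega^2)}{1-\theta^2\omega^2}\ge0 .$$

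**(F2)** If the sum of the squared couplings has mean at most $N/2$, the sub-Gaussian maximal inequality for the signs gives $\mathbb E\max(-H)\le N\sqrt{\ln2}$. Hence $-1\le f+T\ln2\le0$. Bounded values of $z$ in Theorems 1(a) and 4 can thus be absorbed into $C$.

**(F3)** Adding one half-bond changes $\mathbb E\mathcal F$ by at most $2$. Indeed, if a half-bond is unpaired, pair it with the new one. Otherwise choose uniformly the half-bond to be left unpaired and let the new one take its place. This produces a uniform pairing and adds or moves at most one bond. Consequently, two connectivity sequences at $\ell^1$ distance $o(N)$, after relabelling, give the same $f$ up to $o(1)$.

**(F4)** If two Hamiltonians differ uniformly by at most $\delta$, their Gibbs probabilities, conditional or not, agree within a factor $e^{2\beta\delta}$. The variance of a $\pm1$ variable is $4p_+p_-$, so it agrees within a factor $e^{4\beta\delta}$.

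## 3. Evaluation of the sums over the signs.

### 3.1 Two sites sharing their bonds

Let $T>0$. Fix two sites $u,u'$, and suppose for now that no bond has both ends in $\{u,u'\}$. Number their bonds $\alpha=1,\dots,n$. Bond $\alpha$ leads to a site $j_\alpha$ and has coupling $\epsilon_\alpha a_\alpha$, where $a_\alpha\ge0$ and $\epsilon_\alpha$ is a fair sign. Put $\eta_\alpha=1$ if it is attached to $u$, and $\eta_\alpha=-1$ if it is attached to $u'$.

Let $\mathcal F_0$ and $\langle\cdot\rangle_0$ refer to the system without $u,u'$, and define
$$\phi(y)=T\ln\Big\langle\exp\Big(\beta\sum_\alpha a_\alpha y_\alpha\sigma_{j_\alpha}\Big)\Big\rangle_0,\qquad y\in\mathbb R^n .$$
This function is convex and vanishes at $0$. It is even because there is no external field, and hence it is nonnegative.

When $\sigma_u=\sigma_{u'}$, the other spins see the signs $\pm\epsilon$. When $\sigma_u=-\sigma_{u'}$, they see the componentwise product $\pm\epsilon\eta$. With $\ell(x)=T\ln\cosh\beta x$, this gives
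$$\mathcal F=\mathcal F_0+T\ln4+\frac{\phi(\epsilon)+\phi(\epsilon\eta)}2+\ell\Big(\frac{\phi(\epsilon)-\phi(\epsilon\eta)}2\Big).\tag{1}$$
Integrating twice the Fourier representation of $\cosh^{-2}$, we have
$$\ell(x)=\int_0^\infty(1-\cos kx)\,\nu(dk),\qquad \nu(dk)=\frac{T\,dk}{k\sinh(\pi Tk/2)} .\tag{2}$$

For $B\subseteq\{1,\dots,n\}$ write $\epsilon_B=\prod_{\alpha\in B}\epsilon_\alpha$, and similarly $\eta_B$. Put
$$U_k=e^{ik\phi/2},\qquad \widehat U_k(B)=\mathbb E_\epsilon[\epsilon_BU_k(\epsilon)],\qquad W_B=\int|\widehat U_k(B)|^2\,\nu(dk)\quad(B\ne\emptyset).$$
The $W_B$ are nonnegative and do not depend on $\eta$. Since $\phi$ is even, $\widehat U_k(B)$ and $W_B$ vanish for odd $|B|$.

**Lemma 1.** *For every $\eta$,*
$$\mathbb E_\epsilon\mathcal F=\mathcal F_0+T\ln4+\mathbb E_\epsilon\phi+\sum_{B\ne\emptyset}W_B(1-\eta_B).\tag{3}$$
*Moreover, for every set $R$ of $m\ge1$ indices,*
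$$\sum_{B\ne\emptyset}W_B\le\Big(\frac12\sum_\alpha a_\alpha^2\Big)^{1/2},\qquad \sum_{B\supseteq R}W_B\le C_m\beta^{2m-1}\prod_{\alpha\in R}a_\alpha^2 .\tag{4}$$

*Proof.* Orthogonality of the functions $\epsilon_B$ gives
$$\mathbb E_\epsilon\big[U_k(\epsilon)\overline{U_k(\epsilon\eta)}\big]=\sum_B|\widehat U_k(B)|^2\eta_B,\qquad\sum_B|\widehat U_k(B)|^2=1.\tag{5}$$
Together with (1) and (2), this proves (3).

Averaging over uniform $\eta$ shows that $\sum W_B=\mathbb E\,\ell\big((\phi(\epsilon)-\phi(\epsilon'))/2\big)$, with $\epsilon'$ an independent copy of $\epsilon$. Since $\ell(x)\le|x|$, this is at most $(\frac12{\rm Var}_\epsilon\phi)^{1/2}$. As $|\partial_\alpha\phi|\le a_\alpha$, the Efron–Stein inequality gives the first bound in (4).

By Parseval's identity, $\sum_{B\supseteq R}|\widehat U_k(B)|^2$ is the mean square of the mixed half-difference of $U_k$ in the variables of $R$. That half-difference is an average of $\partial_RU_k$ over $[-1,1]^R$. A derivative of $\phi$ of order $p$ is $\beta^{p-1}$ times the corresponding $a_\alpha$'s times a cumulant of spins. The chain rule therefore gives
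$$|\partial_RU_k|\le C_m\prod_{\alpha\in R}a_\alpha\sum_{p=1}^mk^p\beta^{m-p}.$$
Square this and use $\int k^{2p}\nu(dk)=C_p\beta^{2p-1}$. ∎

### 3.2 Random lattices with site weights

*Proof of Theorem 2.* By continuity we may take $T>0$. Fix $w_u+w_{u'}>0$ and the other weights, and put $\rho=(w_u-w_{u'})/(w_u+w_{u'})$. The law of the bonds from the pair to the other sites does not depend on $\rho$. Given these bonds, the $\eta_\alpha$ are independent with mean $\rho$.

There is now also an independent symmetric coupling $J'$ between $u$ and $u'$, which is added to the argument of $\ell$ in (1). By (2) and (5),
$$\mathbb E\mathcal F={\rm const}+\int\Big(1-\mathbb E\cos(kJ')\;\mathbb E\sum_B|\widehat U_k(B)|^2\rho^{|B|}\Big)\nu(dk),$$
where the constant does not depend on $\rho$ and
$$\mathbb E\cos(kJ')=\exp\Big[-\frac{z(w_u+w_{u'})^2(1-\rho^2)}{4N}\Big(1-\mathbb E\cos\frac{kJ}{\sqrt z}\Big)\Big].$$
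Only even $|B|$ occur. Both factors in the subtracted product are therefore nonnegative and nondecreasing in $|\rho|$, so $f$ is nondecreasing in $|\rho|$.

If $w'$ majorizes $w$, one passes from $w'$ to $w$ by permutations and finitely many moves that bring two weights closer at fixed sum. None of these increases $f$. ∎

### 3.3 From fixed to fluctuating connectivity

For $D=z,2z,4z,\dots$, let $f^{(D)}$ be the free energy with independent connectivities of binomial law ${\rm Bin}(D,z/D)$. Then $f^{(z)}=f_z^{\rm fix}$. By (F3), $f^{(D)}\to f_z^{\rm fl}$ as $D\to\infty$, uniformly in $N$.

To pass from $D$ to $2D$, group the sites into $N/2$ pairs. A *step* reassigns each half-bond of one pair to one of its two sites by a fair coin. A *round* treats all the pairs in turn. After a round, each connectivity has law ${\rm Bin}(2D,z/2D)$, different pairs are independent, and the pairing is still uniform. By the law of large numbers and (F3), the free energy is then $f^{(2D)}+o(1)$.

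With probability $o(1)$, the pair being treated has an internal bond or an unpaired half-bond. This event contributes $o(1)$ to the mean change of $\mathcal F$, uniformly in the step, and we set $W_B=0$ on it. Write $W^{(2)}=\sum_{|B|=2}W_B$.

**Lemma 2.** *Let $z\ge m\ge2$ and $T>0$. Each step lowers $\mathbb E\mathcal F$ by*
$$\frac{\mathbb EW^{(2)}}{2D-1}+O\big(D^{-2}+\beta^{2m-1}D^{-m}\big)+o(1),$$
*and $0\le\mathbb EW^{(2)}\le1$.*

*Proof.* List the $n$ half-bonds of the pair in random order, and condition on everything except $\eta$. Before the step, $\eta$ consists of $n$ draws without replacement from an urn with $D$ plus signs and $D$ minus signs. Thus, for even $j=|B|$,
$$\mathbb E\eta_B=\kappa_j:=(-1)^{j/2}\binom D{j/2}\Big/\binom{2D}j .$$
After the step, $\mathbb E\eta_B=0$ for $B\ne\emptyset$. By (3), $\mathbb E\mathcal F$ is lowered by $-\mathbb E\sum_{B\ne\emptyset}\kappa_{|B|}W_B+o(1)$.

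We have $\kappa_2=-1/(2D-1)$. Also $|\kappa_j|=|\kappa_{2D-j}|$ and $|\kappa_{j+2}/\kappa_j|=(j+1)/(2D-j-1)$. Hence $|\kappa_j|\le\kappa_4\le CD^{-2}$ for $4\le j\le2D-4$. For $j\ge2D-2$ we use $|\kappa_j|\le1$. In both cases
$$|\kappa_j|\le CD^{-2}+(m/D)^m\binom jm\qquad(j\ge4).$$
Since $\mathbb Ea_\alpha^2=1/z$, $\mathbb En=2z$ and $\mathbb E\binom nm\le(2z)^m$, the bounds (4) give
$$\mathbb E\sum_BW_B\le1,\qquad\mathbb E\sum_B\binom{|B|}mW_B\le C_m\beta^{2m-1}.$$
The lemma follows. ∎

Let $\Lambda\ge0$ be the average of $\mathbb EW^{(2)}$ over the steps of the first round. We sum over finitely many rounds, take $N$ large, and then let the number of rounds grow. Since $\sum_D\frac1{2(2D-1)}=\frac1{2z}+O(z^{-2})$, we obtain, up to $o(1)$,
$$\frac\Lambda{4z}-\mathcal R\le\Delta_z(T)\le\frac1{2z}+\mathcal R,\qquad\mathcal R=C_m\big(z^{-2}+\beta^{2m-1}z^{-m}\big).\tag{6}$$
The same sum shows that every intermediate lattice has free energy within $\frac1{2z}+\mathcal R+o(1)$ of $f_z^{\rm fl}$.

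The parity of $z$ enters through the last coefficient of the first round, $\kappa_{2z}=(-1)^z$. Its contribution is included in $\mathcal R$, which is no longer small enough when $T$ approaches $z^{-1/2}$. We treat that region next.

## 4. The low temperature region.

### 4.1 The entropy

*Proof of Theorem 3.* Let $2\le\beta\le\sqrt z$. Sample $\sigma$ from the Gibbs measure. Reveal it on a set $\Omega$ that contains each site independently with probability $t$. Let $Nh(t)$ be the derivative in $t$ of the mean entropy of $\sigma_\Omega$, given $\Omega$ and the disorder. Then $s=\int_0^1h(t)\,dt$.

In the Gibbs measure conditioned on $\sigma_\Omega$, let $S_i$ and $V_i$ be the entropy and the variance of $\sigma_i$, and let $I_{ij}$ be the mutual information of $\sigma_i$ and $\sigma_j$. These vanish when one of the sites involved is in $\Omega$. Differentiating the product measure of $\Omega$ once and twice gives
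$$(1-t)Nh(t)=\sum_i\mathbb ES_i,\qquad-(1-t)^2Nh'(t)=\sum_{i\ne j}\mathbb EI_{ij}.\tag{7}$$
In particular $h$ is nonincreasing and $0\le h\le\ln2$. We shall bound $-h'$ from below in terms of $h$. All error terms are uniform in $t$.

*Information carried by a bond.* For two spins with joint law $p$, let
$$L=\frac14\ln\frac{p_{++}p_{--}}{p_{+-}p_{-+}},$$
and let $q$ be the product of the marginals. Every entry of $q$ is at least $V_iV_j/16$. Since $4L$ is a signed sum of the four numbers $\ln(p/q)$, one of them has modulus at least $|L|$. Relative entropy dominates $\sum(\sqrt p-\sqrt q)^2$, so
$$I_{ij}\ge\tfrac1{16}V_iV_j\big(1-e^{-|L|/2}\big)^2.\tag{8}$$

Choose $b\ge1$ with $p_0=\mathbb P(1/b\le|J|\le b)>0$. Call a bond, and its two halves, *moderate* if $|J_e|$ lies in this range. Since $\beta\le\sqrt z$, (F4) shows that changing one or two moderate bonds alters the Gibbs weights and the $V_i$ by bounded factors.

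Consider a moderate bond between distinct unrevealed sites. Reversing its sign preserves the law of the disorder. At fixed $\sigma_\Omega$, it changes $L$ by $2\beta|J_e|/\sqrt z$. Thus $|L|\ge\beta/(b\sqrt z)$ for at least one of the two signs.

Write $\bar\alpha$ for the partner of a half-bond $\alpha$, and $V_\alpha$ for the variance at its site. The mean number of loops and multiple bonds is $o(N)$. Averaging (8) over the two signs and using (7), we get
$$-Nh'(t)\ge c\,\frac{\beta^2}z\,\mathbb E\sum_\alpha V_\alpha V_{\bar\alpha}-o(N).\tag{9}$$
Here and in the next step, sums run over moderate half-bonds.

*Replacing neighbours by arbitrary sites.* Take moderate $\alpha$ and $\gamma\notin\{\alpha,\bar\alpha\}$. Replace the bonds $\{\alpha,\bar\alpha\},\{\gamma,\bar\gamma\}$ by $\{\alpha,\gamma\},\{\bar\alpha,\bar\gamma\}$, keeping the two couplings. If this turns the disorder $G$ into $G'$, then $(G,\alpha,\gamma)\mapsto(G',\alpha,\bar\alpha)$ is a measure preserving involution. It leaves $d=\sum_id_i$ unchanged. By (F4) and the Cauchy–Schwarz inequality,
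$$\mathbb E\sum_\alpha V_\alpha V_{\bar\alpha}\ge\mathbb E\,\frac1d\sum_{\alpha,\gamma}V_\alpha V_{\bar\alpha}\ge c\,\mathbb E\,\frac1d\sum_{\alpha,\gamma}V_\alpha V_\gamma\ge\frac c{zN}\Big(\mathbb E\sum_\alpha V_\alpha\Big)^2-C .$$

By Chebyshev's inequality, a site has fewer than $p_0z/2$ moderate half-bonds with probability at most $4/(p_0z)+o(1)$. With $v=N^{-1}\sum_i\mathbb EV_i$, inequality (9) therefore becomes
$$-h'(t)\ge c\beta^2\big(v-C/z\big)_+^2-o(1).\tag{10}$$

*Integration.* The entropy of a spin satisfies $S_i\le CV_i\ln(e/V_i)$. Separating the cases $V_i\ge\beta^{-4}$ and $V_i<\beta^{-4}$ gives $S_i\le C(V_i\ln\beta+\beta^{-2})$. For $t\le1/2$, (7) then yields
$$h\le C(v\ln\beta+\beta^{-2}).$$
Recall that $1/z\le\beta^{-2}$. For a sufficiently large constant $C_1$ and large $N$, (10) implies
$$-h'\ge\frac{c\beta^2h^2}{\ln^2\beta}\qquad\text{whenever } t\le\tfrac12\text{ and } h\ge C_1\beta^{-2}\ln\beta .$$
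Integrating the derivative of $1/h$, and using that $h$ is nonincreasing, we obtain
$$h(t)\le\frac{C\ln^2\beta}{\beta^2t}\qquad(0<t\le1).$$
Use this bound for $t\ge\beta^{-2}$, and $h\le\ln2$ for smaller $t$. The result is $s\le C\beta^{-2}\ln^3\beta$. The bound at $T=0$ follows because $s$ is nondecreasing in $T$. ∎

The same monotonicity gives, on both lattices,
$$|f(T)-f(T_*)|\le CT_*^3\ln^3z\qquad\text{for }0\le T\le T_*,\quad z^{-1/2}\le T_*\le\tfrac12 .\tag{11}$$

*Proof of Theorem 1(a).* We may take $\varepsilon<1$ and $z$ large. Put $T_*=z^{-1/2+\varepsilon/4}$, and choose $m$ with $(2m-1)\varepsilon/4\ge3/2$. For $T\ge T_*$ we have $\mathcal R\le Cz^{-2}$ in (6). For $T<T_*$, (11) gives $|\Delta_z(T)-\Delta_z(T_*)|\le Cz^{-3/2+\varepsilon}$. ∎

### 4.2 Even and odd connectivity

*Proof of Theorem 4.* First let $\beta\le\sqrt z$. For $0\le p\le N/2$, let $G_p$ be the lattice whose first $2p$ sites have connectivity $z+1$ and whose other sites have connectivity $z$. It has $M=zN/2+p$ bonds. Give them couplings $\pm a$, with $a^2=N/(2M)$. The two ends of this family are the models to be compared.

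Let $\chi=\mathbb E(1-\langle\sigma_1\sigma_2\rangle^2)$ in $G_p$. We claim that, for any distinct sites $i,j$,
$$\mathbb E\big(1-\langle\sigma_i\sigma_j\rangle^2\big)=\chi\,e^{O(\beta/\sqrt z)}.\tag{12}$$
We also claim that this remains true after conditioning on one prescribed bond, and after changing the Hamiltonian uniformly by $O(z^{-1/2})$.

Indeed, a relabelling and at most two transfers of a half-bond between sites reduce $(i,j)$ to $(1,2)$. One exchange of half-bonds turns a uniform pairing into a uniform pairing containing a prescribed bond. Each operation changes $H$ by $O(z^{-1/2})$, so (F4) proves both claims.

We pass from $G_p$ to $G_{p+1}$ in two moves. First, lower $a$ to its new value. This changes $\ln a$ by $-(1+o(1))/(2M)$, and changes $H$ uniformly by at most $a$. The derivative of $\mathbb E\mathcal F$ in $\ln a$ is $-\mathbb E\langle H\rangle$. By (F1) and (12), throughout the move,
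$$-\mathbb E\langle H\rangle=M\big[\beta a^2\chi\,e^{O(\beta/\sqrt z)}+o(1)\big].\tag{13}$$
Thus $\mathbb E\mathcal F$ decreases by $\frac12\beta a^2\chi\,(1+O(\beta/\sqrt z))+o(1)$.

Second, add half-bonds at $i=2p+1$ and $j=2p+2$. Except with probability $o(1)$, this amounts to replacing a uniformly chosen oriented bond $(k,l)$ by $(i,k)$ and $(j,l)$, with the four sites distinct. Apply (F1) and (12) to the removal and to the two additions. They increase $\mathbb E\mathcal F$ by $\frac12\beta a^2\chi\,(1+O(\beta/\sqrt z))+o(1)$ in total.

The leading terms of the two moves cancel. Moreover, (13) and (F2) give $\beta a^2\chi\le C/z+o(1)$. Summing over $p$, we find
$$|f_{z+1}^{\rm fix}(T)-f_z^{\rm fix}(T)|\le C\beta z^{-3/2}+o(1).$$
This proves the theorem for $T\ge z^{-3/8}$. For smaller $T$, apply (11) with $T_*=z^{-3/8}$ to both models. ∎

## 5. The sign of the first coefficient.

*Proof of Theorem 1(b).* Fix $T_0<1$. Take $\varepsilon=1/4$ in the proof of part (a), so that $T_*=z^{-7/16}$. By (6) and (11), it suffices to show that $\Lambda\ge c$ for $T_*\le T\le T_0$ and large $z$.

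We prove $\mathbb EW^{(2)}\ge c$ for each step in the first half of the first round. Here $n=2z$. We condition on the absence of internal bonds in the pair, an event of probability $1-o(1)$. The appendix shows that, for large $z$ and then large $N$,
$$r:=\mathbb E\langle\sigma_{j_1}\sigma_{j_2}\rangle_0^2\ge r_0>0,\tag{14}$$
where $r_0$ depends only on $T_0$.

Sample a configuration from $\langle\cdot\rangle_0$, and let $\tau_\alpha$ be its spin at $j_\alpha$. Define
$$\Phi(y)=\mathbb E\,\phi(\tau_1y_1,\dots,\tau_ny_n),$$
where the average is over the disorder and $\tau$. This function is convex, even, nonnegative and invariant under permutations, and $\Phi(0)=0$. On the vertices of $[-1,1]^n$ we can therefore write
$$\Phi(y)=g(x),\qquad y\cdot\nabla\Phi(y)=X(x),\qquad x=n^{-1/2}\sum_\alpha y_\alpha .$$
Convexity gives $X\ge0$. In the averages below, $y$ is a uniform vertex. Since $\partial_\alpha^2\Phi\le\beta/z$, we have $\mathbb EX\le2\beta$. We need three properties of $g$.

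*The mean of $g$ is bounded.* By (3), $\mathbb Eg\le\mathbb E(\mathcal F-\mathcal F_0-T\ln4)$. By convexity in the strength of the $n$ couplings, this is at most their mean contribution to $-\langle H\rangle$. There are at least $N/4$ untreated pairs, and they are exchangeable. Each bond touches at most two of them, and its sign-averaged contribution is nonnegative by (F1). Hence (F2) gives, for large $N$,
$$\mathbb Eg\le8.\tag{15}$$

*The function $g$ grows linearly.* The function $\varrho(\sigma)=1+n^{-1}\sum_\alpha\tau_\alpha\sigma_{j_\alpha}$ is a probability density for $\langle\cdot\rangle_0$, and $\varrho\le2$. For any observable $Y$, Jensen's inequality then gives $T\ln\langle e^{\beta Y}\rangle_0\ge\langle\varrho Y\rangle_0-T\ln2$. For $Y=\sum_\alpha a_\alpha y_\alpha\tau_\alpha\sigma_{j_\alpha}$ we have
$$\mathbb E\langle\varrho Y\rangle_0=\frac{\mathbb E|J|}{\sqrt z}\cdot\frac{1+(n-1)r}n\sum_\alpha y_\alpha .$$
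Using (14) and the evenness of $g$,
$$g(x)\ge r_0\,\mathbb E|J|\,|x|-\ln2.\tag{16}$$

*The function $g$ is almost increasing in $|x|$.* Let $x,x'$ be attainable values with $|x|\le|x'|$, and let $y$ be a vertex with value $x$. Put $\lambda=(1-2|x'|/\sqrt n)_+$. If $\lambda>0$, then $\lambda y$ lies between the two points
$$\lambda y+\frac{\pm|x'|-\lambda x}{\sqrt n}\,(1,\dots,1).$$
They belong to the slices of the cube with values $\pm|x'|$. Each such slice is the convex hull of the vertices that it contains, so $\Phi(\lambda y)\le g(x')$. This also holds if $\lambda=0$. Convexity gives $\Phi(y)-\Phi(\lambda y)\le(1-\lambda)X(x)$, and therefore
$$\Gamma(x,x'):=g(x')-g(x)+\frac{2|x'|}{\sqrt n}X(x)\ge0\qquad(|x|\le|x'|).\tag{17}$$

*The quadratic part of $\phi$.* Let $x'$ now be an independent copy of $x$, and put
$$Q=\mathbb E\big[g(x)(x^2-1)\big]=\mathbb E\big[(g(x')-g(x))(x'^2-x^2);\ |x'|>|x|\big].$$
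Choose a constant $x_0\ge3$ for which the right side of (16) is at least $12$ when $|x|\ge x_0$. Replacing $g(x')-g(x)$ by $\Gamma$ in $Q$ costs at most $2\,\mathbb E|x'|^3\,\mathbb EX/\sqrt n\le C\beta/\sqrt z$.

By (17), we may then keep only the event $\{|x|\le2,\ |x'|\ge x_0\}$. On it, $x'^2-x^2\ge1$ and $\Gamma\ge12-g(x)$. Since $\mathbb P(|x|\le2)\ge3/4$, (15) gives
$$Q\ge\mathbb P(|x'|\ge x_0)\Big(\frac34\cdot12-8\Big)-\frac{C\beta}{\sqrt z}.$$
The probability is bounded below by the central limit theorem, and $\beta/\sqrt z\le z^{-1/16}$. Thus $Q\ge Q_0>0$ for large $z$.

*From $\phi$ to $W^{(2)}$.* The function $P(\epsilon)=n^{-1}(\sum_\alpha\tau_\alpha\epsilon_\alpha)^2-1$ is a combination of the $\epsilon_B$ with $|B|=2$. It satisfies $\mathbb E_\epsilon P^2\le2$ and $\mathbb E[P\phi]=Q$.

Put $\bar\phi=\phi-\mathbb E_\epsilon\phi$. The bounded differences inequality gives $(\mathbb E_\epsilon\bar\phi^4)^{1/2}\le C\sum a_\alpha^2$. Using $|\sin t-t|\le t^2/2$ and Cauchy–Schwarz,
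$$\Big(2\sum_{|B|=2}|\widehat U_k(B)|^2\Big)^{1/2}\ge|\mathbb E_\epsilon PU_k|\ge\mathbb E_\epsilon\Big[P\sin\frac{k\bar\phi}2\Big]\ge\frac k2\,\mathbb E_\epsilon[P\phi]-Ck^2\sum_\alpha a_\alpha^2 .$$
The mean of the right side is at least $kQ_0/4$ for $k\le k_0$, where $k_0\in(0,1]$ is a constant. On this range $\nu(dk)\ge c\,k^{-2}dk$, because $T\le1$. Jensen's inequality now gives
$$\mathbb EW^{(2)}\ge c\,Q_0^2k_0>0 .$$
This completes the proof of Theorem 1. ∎

## 6. Conclusions.

The effect of connectivity fluctuations has a definite sign because the coefficients $W_B$ in (3) are positive. At fixed connectivity, two bonds of a pair of sites are slightly more likely to go to different sites than to the same one, and this lowers the free energy at order $1/z$. With frozen neighbours, the parity term would compete with this gain. Theorem 3 shows that in the true model there is too little entropy at low temperature for that to happen.

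In [2] the fixed connectivity is $z+1$ while the couplings are scaled by $\sqrt z$. In our normalization, the replica prediction is therefore $z\Delta_z\to e_0/2-f_1^{neigh}$, where $e_0$ is the SK internal energy. This vanishes for $T\ge1$, so the restriction $T_0<1$ in Theorem 1(b) is the expected one. At $T=0$, the values read from [2] in [4] give about $0.11$. For comparison, the numerical ground states of [4] for $J=\pm1$ give the following values, with uncertainties up to about $0.02$.

| $z$ | 3 | 4 | 5 | 10 | 15 | 20 |
|---|---|---|---|---|---|---|
| $z\Delta_z(0)$ | 0.11 | 0.08 | 0.11 | 0.07 | 0.11 | 0.07 |

The parity effect is still visible at these connectivities. By Theorem 4, however, the even and odd branches cannot have different slopes at $1/z=0$.

We have not proved that $z\Delta_z(0)$ converges, that $\Delta_z\ge0$ for small $z$, or that the residual entropy has a lower bound matching Theorem 3. The data of [4] suggest that this entropy is of order $1/z$ for $J=\pm1$ and even $z$.

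## 7. Appendix.

We prove (14). Removing the pair leaves $n$ unpaired half-bonds. Join those at $j_1$ and $j_2$ by a bond with an independent coupling. In the resulting lattice $G^+$, the new bond is distributed as a uniformly chosen bond. Let $\mathcal E=-\mathbb E\langle H\rangle/N$ in $G^+$. There are $zN/2-O(z)$ bonds, so (F1) gives
$$2\mathcal E\ge b_z(\beta)(1-r)-o(1),\qquad b_z(\beta)=\sqrt z\,\mathbb E\Big[J\tanh\frac{\beta J}{\sqrt z}\Big].\tag{18}$$
The function $b_z$ is increasing, and $b_z(\beta)\to\beta$ locally uniformly as $z\to\infty$.

For $\beta\ge2$, (F2) and (18) give $1-r\le2\sqrt{\ln2}/b_z(2)+o(1)$. This is less than $0.9$ for large $z$ and $N$.

For $1/T_0\le\beta\le2$ we use two known results on the SK pressure $p_{SK}(\beta)=\lim N^{-1}\mathbb E\ln Z$.

1. It is differentiable, and $p'_{SK}(\beta)=\frac\beta2\big(1-\int q^2d\mu_\beta\big)$, where $\mu_\beta$ is the Parisi measure [15].
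2. For $\beta>1$ it is strictly smaller than $\ln2+\beta^2/4$, so that $\mu_\beta\ne\delta_0$ [16].

The derivative of a differentiable convex function is continuous. Hence $2p'_{SK}(\beta)/\beta\le1-2r_0$ on $[1/T_0,2]$, for some $r_0\in(0,0.1]$.

By the remark after (6), the pressure of $G^+$ is within $C/z+o(1)$ of that of the fluctuating lattice, uniformly for $1\le\beta\le3$. The latter tends to $p_{SK}$ as $z\to\infty$ [5]. Finite variance suffices for this, since Lindeberg's replacement of the independent bonds bounds the difference by $C\,\mathbb E\min(J^2,|J|^3/\sqrt z)+o(1)$.

The pressure of $G^+$ is convex in $\beta$, with derivative $\mathcal E$. For $0<\delta\le1$ it follows that
$$\mathcal E\le p'_{SK}(\beta+\delta)+\zeta_z/\delta+o(1),$$
where $\zeta_z\to0$ as $z\to\infty$, uniformly in $\beta$ and in the step. Taking $\delta$ small and then $z$ large, (18) gives $r\ge r_0$. ∎
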